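# Uniform Convexity of Aggregate Costs in Scheduling with Random Prices and Bounded Changeovers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hierarchical planning replaces a nonconvex scheduling problem by a convex model of aggregate production, whose turnpike theory rests on a curvature assumption. We show that random prices produce this curvature. The decision sets are arbitrary compact sets, a changeover costs at most $M$, and the output of a period ranges over a set of diameter at most $D$. Price disturbances are independent over time, have finite variance and Fisher information at most $1/\sigma^2$, and are known when the schedule is chosen. Then the least cost of meeting a plan of expected outputs is uniformly convex, on the relative interior of its domain, with modulus at least $(4\pi M/\sigma^2+D/(2\sigma))^{-1}$. This bound does not depend on the horizon $T$, the number of products or the size of the decision sets. For long horizons it is best possible up to an absolute factor. General smoothing estimates give only a modulus of order $T^{-1/2}$. The proof uses an exact decomposition of a random walk at its maximum. We deduce a cyclic turnpike theorem for expected outputs and a match-up bound of optimal order for cumulative outputs.

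**Keywords:** stochastic programming, stochastic scheduling, hierarchical planning, uniform convexity, turnpikes, match-up scheduling, Lagrangian relaxation.

## 1. Introduction

A production system is usually described in more than one way. Its operators choose setups, sequences and batches, and face a nonconvex problem. Its planners choose quantities, and work with a convex one. The second description is most useful when its cost function is curved, for then the optimal plan is unique and responds moderately to prices.

Birge and Dempster [1996] arrange these descriptions in a hierarchy of strategic, tactical and operational models. At the tactical level they obtain turnpikes, cyclic schedules and a justification of the match-up strategy of Bean *et al* [1991]. They assume convexity, together with a value loss condition that is implied by uniform convexity. At the operational level they suggest that randomness can overcome nonconvexity. Their proposed mechanism was a duality gap that vanishes as scenarios are added, but Sen, Higle and Birge [2000] showed that this gap can persist. It remains to ask whether randomness in a nonconvex operational model can supply the curvature that the tactical model assumes.

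We show that it can when the randomness is in the prices and changeover costs are bounded. The price disturbances must be independent over time and have finite variance and Fisher information. They must also be known to the scheduler, although other random data may be revealed period by period. Under these conditions the aggregate cost is uniformly convex with a modulus that does not deteriorate as the horizon grows.

It is well known that perturbing a linear objective smooths the optimal value and makes its conjugate strictly convex (see Hofbauer and Sandholm [2002]). The general quantitative estimates, as in Duchi, Bartlett and Wainwright [2012] and Berthet *et al* [2020], bound the curvature of the value by the diameter of the feasible set divided by the noise level. Over $T$ periods this is of order $\sqrt T$. Our main theorem removes that growth.

A related principle, due to Imry and Ma [1975], is that random fields destroy phase coexistence in low dimensions. The theorem of Aizenman and Wehr [1990] corresponds in our setting to strict convexity of the long-run cost. Dario, Harel and Peled [2024] give rates for the effect of boundary conditions. For the two-state chain much more is known (see Fisher, Le Doussal and Monthus [2001]). We are not aware of an earlier bound on the curvature itself for general models.

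Stochastic turnpike theorems commonly assume curvature or a substitute for it. Examples are strict convexity (Arkin and Evstigneev [1979]), strict dissipativity (Schießl *et al* [2023]) and ergodicity conditions (Zhang, Nakahira and Qu [2025]). Merlet [2010] proves generic loss of memory for random max-plus systems with finitely many states. Our results concern outputs rather than detailed states, but they need none of these hypotheses.

Section 2 states the model and the curvature bound. Section 3 proves the bound and shows that its order is exact. Section 4 treats long-run costs at the strategic level. Section 5 derives uniform convexity and turnpikes at the tactical level, and considers setup times and limited foresight. Section 6 gives a match-up theorem at the operational level.

## 2. The Scheduling Model and Random Prices.

In each period $t=1,\dots,T$ a decision $x_t\in X_t$ is taken. It has a cost $c_t(x_t)$ and an *output* $a_t(x_t)\in\mathbb R^n$. Consecutive decisions incur a *changeover cost* $f_t(x_t,x_{t+1})$. For a *schedule* $x=(x_1,\dots,x_T)$ put

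$$c(x):=\sum_{t=1}^Tc_t(x_t)+\sum_{t=1}^{T-1}f_t(x_t,x_{t+1}),\qquad a(x):=(a_1(x_1),\dots,a_T(x_T)).$$

Given net unit costs $p=(p_1,\dots,p_T)\in\mathbb R^{nT}$, which we call *prices*, the operational problem is

$$V(p):=\min_x\{c(x)+p\cdot a(x)\}.\tag{1}$$

We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms of $\mathbb R^n$ and $\mathbb R^{nT}$. The constants $M$, $D$ and $\sigma$ are positive.

**Assumption 1:** Each $X_t$ is a nonempty compact metric space. The map $a_t$ is continuous, and $a_t(X_t)$ has diameter at most $D$. The functions $c_t$ and $f_t$ are finite and lower semicontinuous, with $0\le f_t\le M$. ∎

The sets $X_t$ may include integrality and disjunctive constraints. Bounded inventories can be part of $x_t$ if an imbalance between periods can be covered by purchase or disposal at bounded cost.

The model also contains multistage stochastic integer programs on a finite scenario tree that is independent of the prices. In that case $x_t$ lists the decisions at all nodes of stage $t$, and $c_t$, $f_t$ and $a_t$ are expectations over scenarios. Nonanticipativity with respect to the tree is then automatic. The constants $M$ and $D$ do not grow with the number of scenarios.

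For an interval $J$ of periods, let $V_J$ be the value of (1) restricted to $J$, with no changeover costs at its ends, and put $V_\emptyset:=0$. If $I$ and $J$ are adjacent, then

$$0\le V_{I\cup J}(p)-V_I(p)-V_J(p)\le M.\tag{2}$$

The first inequality follows by restricting a schedule, and the second by joining two schedules.

Prices have the form $p=h+\xi$, where $h$ is a deterministic vector of *nominal prices*.

**Assumption 2:** The disturbances $\xi_1,\dots,\xi_T$ are independent and have finite second moments. Each $\xi_t$ has a density $\rho_t\in W^{1,1}(\mathbb R^n)$ whose *score* $\psi_t:=-\nabla\rho_t/\rho_t$ satisfies

$$\mathbb E\,(u\cdot\psi_t(\xi_t))^2\le|u|^2/\sigma^2\qquad\text{for all }u\in\mathbb R^n.\qquad∎$$

This holds for independent normal coordinates of variance $\sigma^2$. It also holds for independent coordinates with density $b^{-1}\cos^2(\pi s/2b)$ on $[-b,b]$, with $\sigma=b/\pi$. The disturbances may therefore be bounded and arbitrarily small.

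A *policy* is a Borel map $\xi\mapsto x(\xi)$. Its *plan* is the vector of expected outputs $q:=\mathbb E\,a(x(\xi))$. The least expected cost of a policy is

$$G(h):=\mathbb E\,V(h+\xi).$$

The function $V$ is concave and Lipschitz, so it is almost surely (a.s.) differentiable at $h+\xi$. At such a point every optimal schedule has output $\nabla V(h+\xi)$. All optimal policies thus have the same plan,

$$q(h):=\mathbb E\,\nabla V(h+\xi)=\nabla G(h).$$

Our main result bounds the sensitivity of this plan to the whole sequence of nominal prices. Define

$$L:=\frac{4\pi M}{\sigma^2}+\frac{D}{2\sigma}.\tag{3}$$

**Theorem 1.** *Under Assumptions 1 and 2, $G$ is twice continuously differentiable and*

$$-L\|v\|^2\le v^{\mathsf T}\nabla^2G(h)\,v\le0\qquad\text{for all }h,v\in\mathbb R^{nT}.\tag{4}$$

*In particular, $\|q(h)-q(h')\|\le L\|h-h'\|$ for all $h$ and $h'$.*

**Remark.** Since (4) is uniform in $h$, it survives the addition to the prices of any integrable random vector independent of $\xi$. It therefore holds for every Gaussian price process whose covariance matrix is at least $\sigma^2$ times the identity. ∎

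## 3. The Curvature Bound and Path Decomposition.

Integration by parts expresses the curvature of $G$ through the correlation of $V$ with a centered square, such as $S_N^2-N$ for a random walk $S$. By (2), $V$ is nearly the sum of a function of the past and a function of the future. It therefore has little correlation with a product of two centered factors, one from the past and one from the future.

The usual identity $S_N^2-N=2\sum_{k<N}S_k(S_{k+1}-S_k)$ is a sum of such products, but its terms have size $\sqrt k$. We need terms of bounded mean size. We obtain them by splitting the walk at its maximum, a classical device (see Williams [1974] and Denisov [1984]).

Let $\eta_1,\dots,\eta_N$ be independent fair signs, with $S_0:=0$ and $S_k:=\eta_1+\dots+\eta_k$. For $1\le k\le N$ define

$$\alpha_k:=2S_k\,1\{S_k>S_j\text{ for }0\le j<k\},$$

$$\beta_k:=(S_k-S_N+1)\,1\{S_k\ge S_j\text{ for }k\le j\le N\}.$$

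Both are nonnegative. The first depends only on $\eta_1,\dots,\eta_k$, and the second only on $\eta_{k+1},\dots,\eta_N$.

**Lemma 1.** *Put $A_k:=1-\eta_k-\alpha_k$ and $B_k:=\beta_k-1$. Then, on every path,*

$$S_N^2-N=\sum_{k=1}^NA_kB_k.\tag{5}$$

*Moreover, $\mathbb EA_k=\mathbb EB_k=0$, $\mathbb E|A_k|\le2$ and $\mathbb E|B_k|\le2$.*

**Proof.** Let $m:=\max_{0\le k\le N}S_k$ and $r:=m-S_N$. The variable $\alpha_k$ is nonzero exactly at the first visits to the levels $1,\dots,m$. Among these times, $\beta_k$ is nonzero only at the first visit to $m$. Hence

$$\sum_k\alpha_k=m(m+1),\qquad\sum_k\alpha_k\beta_k=2m(r+1).$$

Both formulas also hold when $m=0$.

The product $(1-\eta_k)\beta_k$ is nonzero exactly when $k-1$ is the last visit to some level $y$ with $S_N<y\le m$. Its value is then $2(y-S_N)$. Thus

$$\sum_k(1-\eta_k)\beta_k=r(r+1),\qquad\sum_k(1-\eta_k)=N-S_N.$$

The right side of (5) is therefore

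$$r(r+1)-2m(r+1)-(N-S_N)+m(m+1)=(m-r)^2-(m-r)+S_N-N.$$

This equals $S_N^2-N$, because $m-r=S_N$.

A simple random walk started at $1$ and stopped at $0$ has mean $1$ at all times. Applied to $1+S_k-S_j$, $j\ge k$, this gives $\mathbb E\beta_k=1$. Reversing the first $k$ steps and conditioning on the first step gives

$$\mathbb E\alpha_k=2\,\mathbb E\big[S_k1\{S_1>0,\dots,S_k>0\}\big]=1.$$

So each of $A_k$ and $B_k$ is a difference of two nonnegative variables of mean one. ∎

The lemma yields a general correlation inequality, which involves neither optimization nor convexity.

**Theorem 2.** *Let $\xi_1,\dots,\xi_T$ be independent and let $F(\xi)$ be square integrable. Suppose that for each $t$, identically in $\xi$,*

$$F(\xi)=F_t^-(\xi_1,\dots,\xi_{t-1})+F_t^0(\xi_t)+F_t^+(\xi_{t+1},\dots,\xi_T)+R_t(\xi),\tag{6}$$

*where $|R_t(\xi)|\le M_t(\xi_t)$ and $M_t(\xi_t)$ is integrable. Let $Y_t=Y_t(\xi_t)$ be square integrable with mean zero. Then*

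$$\Big|\sum_{s\ne t}\mathbb E[FY_sY_t]\Big|\le2\pi\sum_t\Big(\mathbb E[M_tY_t^2]+\mathbb EM_t\,\mathbb EY_t^2\Big).\tag{7}$$

*If every $M_t$ equals the constant $M$, the bound is $4\pi M\sum_t\mathbb EY_t^2$.*

**Proof.** First suppose that the variables are fair signs $\varepsilon_t$, and put $\bar M_t:=(M_t(1)+M_t(-1))/2$. We claim that, for all real $b_1,\dots,b_T$,

$$\Big|\sum_{s\ne t}b_sb_t\,\mathbb E[F\varepsilon_s\varepsilon_t]\Big|\le2\pi\sum_t\bar M_tb_t^2.\tag{8}$$

By changing the signs of coordinates we may assume that $b_t\ge0$. Replacing $F(\varepsilon)$ by $(F(\varepsilon)+F(-\varepsilon))/2$ does not alter the left side. After this replacement, (6) holds with $F_t^0$ constant and $|R_t|\le\bar M_t$.

Divide a simple random walk into consecutive blocks of odd lengths $N_1,\dots,N_T$, with total length $N$. Let $Z_t$ be the sum of the steps in block $t$, and realize $\varepsilon_t$ as the sign of $Z_t$. These signs are fair and independent, and they are independent of $(|Z_1|,\dots,|Z_T|)$. With $\mu_t:=\mathbb E|Z_t|$ it follows that

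$$\mathbb E[F(\varepsilon)(S_N^2-N)]=\sum_{s\ne t}\mu_s\mu_t\,\mathbb E[F\varepsilon_s\varepsilon_t].\tag{9}$$

Suppose that step $k$ lies in block $t$. Then $F_t^-$ depends only on steps up to $k$, and $F_t^+$ only on steps after $k$. The factors $A_k$ and $B_k$ are centered functions of these two independent groups of steps. Hence

$$|\mathbb E[FA_kB_k]|=|\mathbb E[R_tA_kB_k]|\le\bar M_t\,\mathbb E|A_k|\,\mathbb E|B_k|\le4\bar M_t.$$

By (5), the absolute value of (9) is at most $4\sum_t\bar M_tN_t$.

Now let $\nu\to\infty$ and choose the odd lengths so that $N_t/\nu\to b_t^2$. The central limit theorem and the equality $\mathbb EZ_t^2=N_t$ give $\mu_t/\sqrt\nu\to\sqrt{2/\pi}\,b_t$. Dividing by $\nu$ and passing to the limit proves (8).

For the general case, take independent copies $\xi^+$ and $\xi^-$ of $\xi$, and independent fair signs $\varepsilon_t$. The vectors $\xi^\varepsilon:=(\xi_t^{\varepsilon_t})_t$ and $\xi^{-\varepsilon}$ are again independent copies of $\xi$. Put $b_t:=Y_t(\xi_t^+)-Y_t(\xi_t^-)$, so that

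$$\varepsilon_tb_t=Y_t(\xi_t^{\varepsilon_t})-Y_t(\xi_t^{-\varepsilon_t}).$$

Since the $Y_t$ are centered,

$$\mathbb E[FY_sY_t]=\mathbb E[F(\xi^\varepsilon)\varepsilon_s\varepsilon_tb_sb_t]\qquad(s\ne t).$$

Conditionally on $\xi^+$ and $\xi^-$, inequality (8) applies to $\varepsilon\mapsto F(\xi^\varepsilon)$, with $\bar M_t=(M_t(\xi_t^+)+M_t(\xi_t^-))/2$. We may assume that the right side of (7) is finite. Then $\mathbb E[\bar M_tb_t^2]=\mathbb E[M_tY_t^2]+\mathbb EM_t\,\mathbb EY_t^2$, and (7) follows. ∎

**Proof of Theorem 1.** The function $G$ is concave. Its gradient is a convolution of the bounded function $\nabla V$ with a density in $W^{1,1}$, and so is continuously differentiable.

Put $Y_t:=v_t\cdot\psi_t(\xi_t)$. Then $\mathbb EY_t=0$ and $\mathbb EY_t^2\le|v_t|^2/\sigma^2$. Differentiating the density gives

$$v^{\mathsf T}\nabla^2G(h)v=\sum_{s,t}\mathbb E\big[(v_s\cdot\nabla_sV(h+\xi))\,Y_t\big],\tag{10}$$

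where $\nabla_s$ is the gradient with respect to $p_s$.

The variable $v_t\cdot\nabla_tV$ lies in a fixed interval of length $D|v_t|$. Subtracting the midpoint of this interval shows that the term with $s=t$ has absolute value at most $D|v_t|^2/(2\sigma)$.

For $s\ne t$, integration by parts in $\xi_s$ turns the term into $\mathbb E[V(h+\xi)Y_sY_t]$. Two applications of (2) give

$$0\le V-V_{[1,t-1]}-V_{\{t\}}-V_{[t+1,T]}\le2M.$$

Thus $F(\xi):=V(h+\xi)$ satisfies (6) with $M_t=M$. By Theorem 2 the terms with $s\ne t$ sum to at most $4\pi M\|v\|^2/\sigma^2$ in absolute value. Adding the diagonal terms proves (4). ∎

The Cauchy–Schwarz inequality applied directly to (10) gives the standard smoothing estimate

$$|v^{\mathsf T}\nabla^2G(h)v|\le\frac{D\sqrt T}{2\sigma}\,\|v\|^2.\tag{11}$$

The next result shows that the smaller of (4) and (11) has the exact worst-case order, for all values of the parameters.

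**Proposition 1.** *Let $n=1$ and let the $\xi_t$ be independent $N(0,\sigma^2)$ variables. For all $M$, $D$ and $T$ there are a model satisfying Assumption 1, with two decisions per period, and a unit vector $v$ such that*

$$-v^{\mathsf T}\nabla^2G(0)v\ge\frac18\min\Big\{\frac{D\sqrt T}{\sigma},\ \frac M{\sigma^2}+\frac D\sigma\Big\}.$$

**Proof.** Consider the model

$$X_t=\{0,1\},\qquad c_t=0,\qquad a_t(x)=dx,\qquad f_t(x,y)=M|x-y|,\tag{12}$$

with $d:=\min\{D,M/(\sigma\sqrt T)\}$. Put $P_t:=p_1+\dots+p_t$. Since $\sum_tp_tx_t=P_Tx_T+\sum_{t<T}P_t(x_t-x_{t+1})$, we have

$$V(p)=\min\{0,dP_T\}\qquad\text{whenever }d\max_t|P_t|\le M.\tag{13}$$

Take $v:=(1,\dots,1)/\sqrt T$ and write $\xi=\zeta+zv$, where $z:=v\cdot\xi$ is independent of $\zeta$. The partial sums of $\zeta$ are distributed as $\sigma\sqrt T$ times a standard Brownian bridge at the times $t/T$. With probability at least $1-2e^{-2}$ they are all less than $\sigma\sqrt T$ in absolute value.

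On this event, (13) shows that the slope of the concave function $s\mapsto V(\zeta+sv)$ drops by $d\sqrt T$ at $s=0$. Integrating its second derivative against the density of $z$, and averaging over $\zeta$, gives

$$-v^{\mathsf T}\nabla^2G(0)v\ge\frac{(1-2e^{-2})\,d\sqrt T}{\sigma\sqrt{2\pi}}\ge\frac14\min\Big\{\frac{D\sqrt T}\sigma,\frac M{\sigma^2}\Big\}.$$

If instead we take $d=D$ and $f_t=0$, the periods separate and the curvature is $D/(\sigma\sqrt{2\pi})\ge D/(4\sigma)$. One of the two models satisfies the stated bound. ∎

## 4. The Strategic Level and Long-run Cost.

Capacity decisions depend on the long-run cost of producing at a given rate. Call the model *stationary* if $X_t$, $c_t$, $a_t$, $f_t$ and the law of $\xi_t$ do not depend on $t$. A model that is cyclic with cycle $k$ becomes stationary when each cycle is treated as one period with output in $\mathbb R^{nk}$. This leaves $M$ and $\sigma$ unchanged and replaces $D$ by $D\sqrt k$.

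For $u\in\mathbb R^n$, let $G_T(u)$ be the value of $G(u,\dots,u)$ with horizon $T$. A function is *uniformly convex with modulus* $\mu$ if it remains convex when $\mu/2$ times the squared norm is subtracted.

**Theorem 3.** *In a stationary model satisfying Assumptions 1 and 2, the limit $g(u):=\lim_TG_T(u)/T$ exists, is concave and has an $L$-Lipschitz gradient. The time average of the optimal plan at nominal prices $(u,\dots,u)$ converges to $\nabla g(u)$. The long-run cost function*

$$\varphi(y):=\sup_u\{g(u)-u\cdot y\}$$

*is uniformly convex with modulus $1/L$.*

**Proof.** By (2), $G_T$ is superadditive in $T$ and $G_T+M$ is subadditive. Hence $g$ exists and $0\le g-G_T/T\le M/T$.

The gradient of $G_T/T$ is the time average of the optimal plan. These gradients are uniformly bounded, and they are $L$-Lipschitz by (4) with $v=(w,\dots,w)$. The Arzelà–Ascoli theorem now shows that $g$ is differentiable and that the gradients converge to $\nabla g$.

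Finally, the conjugate of a convex function with an $L$-Lipschitz gradient is uniformly convex with modulus $1/L$ (Rockafellar and Wets [1998], Proposition 12.60). We apply this to $-g$. ∎

Without disturbances, model (12) has $g(u)=\min\{0,du\}$, and $\varphi$ vanishes on the whole interval $[0,d]$. This is a von Neumann facet in the sense of McKenzie [1976]. Theorem 3 says that arbitrarily small disturbances replace every such facet by a quadratically curved surface.

## 5. The Tactical Level and Uniform Convexity.

The tactical planner chooses expected outputs period by period, and stationarity is no longer assumed. The cost of a plan $q\in\mathbb R^{nT}$ is

$$\Phi(q):=\inf\big\{\mathbb E[c(x(\xi))+\xi\cdot a(x(\xi))]:\ \mathbb E\,a(x(\xi))=q\big\}.\tag{14}$$

The infimum is over policies for the original nonconvex model. Every plan lies in the compact convex set $C:=\prod_t\operatorname{conv}a_t(X_t)$.

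Convexity of $\Phi$ is to be expected from Lyapunov's theorem. What the next result adds is a modulus independent of the horizon.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

*(i) (Value loss.) For every $h$ and every policy with plan $q$,*

$$\mathbb E[c(x(\xi))+(h+\xi)\cdot a(x(\xi))]\ge G(h)+\frac{\|q-q(h)\|^2}{2L}.\tag{15}$$

*(ii) (Supporting prices.) Every $q$ in the relative interior of $C$ equals $q(h)$ for some $h$. Problem (14) then has no Lagrangian duality gap, and it is solved by scheduling optimally at the prices $h+\xi$.*

*(iii) (Uniform convexity.) On the relative interior of $C$, the function $\Phi$ is uniformly convex with modulus $1/L$.*

**Proof.** Let $W$ denote the left side of (15). At nominal prices $h+v$ the same policy costs $W+v\cdot q$. By Theorem 1,

$$W+v\cdot q\ge G(h+v)\ge G(h)+v\cdot q(h)-\tfrac L2\|v\|^2.\tag{16}$$

The choice $v=(q(h)-q)/L$ proves (i).

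The Lagrangian dual value of (14) is $\hat\Phi(q):=\sup_h\{G(h)-h\cdot q\}\le\Phi(q)$. This convex function is finite at every $a(x)$, as constant policies show, and hence on $C$. It is infinite outside $C$, because $G(h)-\min_{q'\in C}h\cdot q'$ is bounded below in $h$.

At a relative interior point $q$ of $C$, the function $\hat\Phi$ therefore has a subgradient, say $-h$. This $h$ attains the supremum (Rockafellar [1970], Theorems 23.4 and 23.5), so $q=\nabla G(h)=q(h)$. An optimal policy at nominal prices $h$ is feasible in (14) and has cost $G(h)-h\cdot q=\hat\Phi(q)$ there. This proves (ii).

For these $q$ and $h$, taking the infimum in (15) over policies with plan $q'$ gives

$$\Phi(q')\ge\Phi(q)-h\cdot(q'-q)+\frac{\|q'-q\|^2}{2L}.$$

Thus $\Phi-\|\cdot\|^2/(2L)$ has a supporting affine function at each relative interior point, which proves (iii). ∎

In the models of Proposition 1, every $q(h)$ is interior to $C$, and $-h$ is a subgradient of $\Phi$ there. A modulus $\mu$ for $\Phi$ would make $q(\cdot)$ Lipschitz with constant $1/\mu$. The modulus in (iii) is therefore best possible, up to an absolute factor, once $T\ge(M/(\sigma D))^2$.

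As in convex theory, value loss leads to a turnpike theorem. The first step of the proof is the argument of Aizenman and Wehr [1990].

**Corollary 1.** *In a stationary model satisfying Assumptions 1 and 2, let $h=(u,\dots,u)$ and $\bar y:=\nabla g(u)$. If a policy has expected cost at most $G(h)+\Delta$, then its plan satisfies*

$$\sum_{t=1}^T|q_t-\bar y|^2\le\Big(\frac M\sigma+\sqrt{2L\Delta}\Big)^2.\tag{17}$$

**Proof.** Write $q^T$ for the optimal plan with horizon $T$. Let $N>T$, $0\le j\le N-T$ and $I:=[j+1,j+T]$. By (2),

$$R:=V_{[1,N]}-V_{[1,j]}-V_I-V_{[j+T+1,N]}-M$$

satisfies $|R|\le M$. For $v\in\mathbb R^{nT}$, integration by parts gives

$$\sum_{t=1}^Tv_t\cdot(q^N_{j+t}-q^T_t)=\mathbb E\Big[R\sum_{t=1}^Tv_t\cdot\psi_{j+t}(\xi_{j+t})\Big]\le\frac{M\|v\|}\sigma.$$

Average over $j$ and let $N\to\infty$. By Theorem 3, the average of $q^N_{j+t}$ tends to $\bar y$ for each $t$. Hence $\sum_t|q_t^T-\bar y|^2\le M^2/\sigma^2$. Now apply (15) and the triangle inequality. ∎

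The number of periods in which expected output differs from $\bar y$ by more than a given amount is thus bounded independently of $T$. For cyclic data the turnpike has the same cycle as the data.

Setup times and minimum running times forbid some changeovers, so they violate Assumption 1. They can be accommodated if a period is long enough to complete any transition.

**Corollary 2.** *Modify Assumption 1 by allowing $f_t$ to take values in $[0,M]\cup\{\infty\}$ and requiring $0\le c_t\le M$. Suppose that, for each $t$ and any decisions in the adjacent periods, some $x_t$ makes the adjacent changeover costs finite. Let $\xi$ have independent $N(0,\sigma^2)$ coordinates, and let $|h_t|\le H$ for all $t$. Then (4) and (15) hold at $h$ with $L$ replaced by*

$$L':=\frac{2\pi\big(3M+D(H+2\sigma+\sigma\sqrt{n+2})\big)}{\sigma^2}+\frac D{2\sigma}.$$

**Proof.** A feasible schedule is obtained by choosing the even periods arbitrarily and filling in the odd ones. Joining two optimal partial schedules through period $t$ gives

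$$0\le V-V_{[1,t-1]}-V_{\{t\}}-V_{[t+1,T]}\le3M+D|p_t|.$$

So (6) holds with $M_t=(3M+D|h_t+\xi_t|)/2$.

For $Y_t=v_t\cdot\xi_t/\sigma^2$ we have $\mathbb E[|\xi_t|^2Y_t^2]=(n+2)\sigma^2\,\mathbb EY_t^2$. Hence $\mathbb E[|\xi_t|Y_t^2]\le\sigma\sqrt{n+2}\,\mathbb EY_t^2$. Also $\mathbb E|\xi_t|\le\sigma\sqrt n$.

Using (7), the proof of Theorem 1 gives (4) with $L'$ wherever all nominal prices have norm at most $H+2\sigma$. In (16) we take $v=(q(h)-q)/L'$. Then $|v_t|\le D/L'\le2\sigma$, so the segment from $h$ to $h+v$ stays in this region. ∎

We return to Assumptions 1 and 2 and consider limited knowledge of prices. A policy has *lookahead* $w$ if $x_t$ depends only on $\xi_1,\dots,\xi_{t+w-1}$.

**Corollary 3.** *For every $h$ and $w\ge1$, some policy with lookahead $w$ has expected cost at most $G(h)+MT/w$. The plan of any policy that meets this bound satisfies*

$$\frac1T\|q-q(h)\|^2\le\frac{2LM}w.$$

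**Proof.** Optimize separately on consecutive blocks of $w$ periods. By (2), the loss is at most $M$ at each of the fewer than $T/w$ junctions. Then apply (15). ∎

Some foresight is necessary for a value loss bound independent of $T$. Take (12) with $d=D$, $h=0$ and centered disturbances bounded by $b$, where $wDb\le M$. A policy with lookahead $w$ has $\mathbb E[x_{t-w}\xi_t]=0$. If it makes $\kappa$ changeovers on average, its expected gain from prices is therefore at most $wDb(1+\kappa)$, and its expected cost is at least $-M$. Both constant schedules are thus within $M$ of the best such policy, yet their plans are $D\sqrt T$ apart.

## 6. The Operational Level and Match-up.

Operations concern the schedules obtained at the realized prices. Call $x$ *$\Delta$-optimal* at $p$ if $c(x)+p\cdot a(x)\le V(p)+\Delta$.

A disruption that changes the initial setup adds a changeover cost in $[0,M]$ before period 1. A commitment beyond the horizon adds another after period $T$. A schedule that is optimal under any such conditions is $2M$-optimal in (1). The following theorem therefore compares a pre-schedule with all its optimal revisions at once, even if the disruption is chosen with knowledge of the prices.

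**Theorem 5.** *Suppose that Assumptions 1 and 2 hold. Fix $h,v\in\mathbb R^{nT}$ and an integer $j\ge1$. With probability at least $1-2^{-j}$, for every $\Delta\ge0$, all schedules $x$ and $x'$ that are $\Delta$-optimal at $h+\xi$ satisfy*

$$\max_{t\le T}\Big|\sum_{s=1}^tv_s\cdot\big(a_s(x_s)-a_s(x'_s)\big)\Big|\le\Big(\frac{2\Delta}\sigma+4j\sigma L\Big)\|v\|.\tag{18}$$

**Proof.** By homogeneity assume that $\|v\|=\sigma$. Put $p:=h+\xi$ and $K:=\sigma^2L=4\pi M+\sigma D/2$. For an interval $J$ define

$$Q_J:=2V_J(p)-V_J(p+v)-V_J(p-v).$$

This variable is nonnegative and depends only on the disturbances in $J$. Theorem 1, inequality (2) and Assumption 1 give, respectively,

$$\mathbb EQ_J\le K,\qquad|Q_{I\cup J}-Q_I-Q_J|\le2M,\qquad Q_{\{t\}}\le\sigma D,\tag{19}$$

where $I$ and $J$ are adjacent.

Let $J=[1,t]$. By (2), the restriction of a $\Delta$-optimal schedule to $J$ is $(\Delta+M)$-optimal for $V_J$. Evaluating it at the prices $p\pm v$ yields

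$$V_J(p+v)-V_J(p)-\Delta-M\le\sum_{s\in J}v_s\cdot a_s(x_s)\le V_J(p)-V_J(p-v)+\Delta+M.$$

The same holds for $x'$. The left side of (18) is therefore at most

$$2\Delta+2M+\max_tQ_{[1,t]}.\tag{20}$$

We bound this maximum by a stopping argument of the kind used by Hoffmann-Jørgensen [1974]. By (19), $Q_{[s,t]}\le Q_{[s,T]}+2M$. Markov's inequality then gives, for each $s$,

$$P\Big\{\max_{t\ge s}Q_{[s,t]}>2K+2M\Big\}\le\tfrac12.$$

Set $\tau_0:=0$. Let $\tau_{i+1}$ be the first $t>\tau_i$ with $Q_{[\tau_i+1,t]}>2K+2M$, or $\infty$ if there is none. These are stopping times, so independence gives $P\{\tau_j<\infty\}\le2^{-j}$.

By (19), each completed segment $[\tau_i+1,\tau_{i+1}]$ has $Q\le2K+4M+\sigma D$. An incomplete segment obeys the same bound. If $\tau_j=\infty$, every interval $[1,t]$ is a union of at most $j$ such segments. Hence

$$Q_{[1,t]}+2M\le j(2K+6M+\sigma D)\le4jK.$$

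Substitution in (20) proves (18). ∎

Take $v_s$ to be a fixed unit vector for $s\le\ell$ and zero afterwards. With high probability, the cumulative outputs of a product under the two schedules then differ by $O((M/\sigma+D)\sqrt\ell)$ throughout the first $\ell$ periods. A stock of this order covers the difference. Using (11) in place of Theorem 1, and optimizing the length of $v$, gives only the order $\ell^{3/4}$.

The square root cannot be improved uniformly over models. Use (12) with $h=0$, normal disturbances, $T\ge(M/(\sigma D))^2$ and $d=M/(\sigma\sqrt T)$. Standard Brownian motion stays in $[-1,1]$ up to time $1$ with probability greater than $1/3$. With at least this probability $d\max_t|P_t|\le M$, and (13) shows that both constant schedules are $M$-optimal. Their cumulative outputs differ by $(M/\sigma)\sqrt T$.

Finally, we compare realized output with the deterministic tactical plan.

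**Corollary 4.** *Under Assumptions 1 and 2, an optimal policy at nominal prices $h$ satisfies, for every $v$,*

$$\Big(\mathbb E\big[v\cdot(a(x(\xi))-q(h))\big]^2\Big)^{1/2}\le\big(1+11\lceil\log_2T\rceil\big)\,\sigma L\,\|v\|.$$

**Proof.** Let $v_J$ be the restriction of $v$ to $J$, and put $U_J:=v_J\cdot\nabla V_J(h+\xi)$. For a single period, the standard deviation of $U_{\{t\}}$ is at most $D|v_t|/2\le\sigma L|v_t|$.

Joining optimal schedules on adjacent intervals $I$ and $J$ gives an $M$-optimal schedule on their union. Since $2M/\sigma\le\sigma L$, Theorem 5 shows that

$$|U_{I\cup J}-U_I-U_J|\le(4j+1)\,\sigma L\,\|v_{I\cup J}\|$$

with probability at least $1-2^{-j}$. As $\sum_{j\ge1}(4j+1)^22^{-j}=113$, the root mean square of this difference is at most $11\sigma L\|v_{I\cup J}\|$.

The variables $U_I$ and $U_J$ are independent, so their variances add, as do the squared norms of $v_I$ and $v_J$. Induction by halving the interval completes the proof. ∎

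## Conclusion.

We have shown that independent price disturbances with finite Fisher information, known to the scheduler, make the aggregate cost of a model with bounded changeovers uniformly convex. When the disturbances are small and the horizon is long, the worst-case modulus has order $\sigma^2/M$, whatever the combinatorial structure of the decisions. One estimate then serves all three levels of the hierarchy. It gives a curved long-run cost, value loss and turnpikes for expected outputs, and match-up for cumulative outputs.

These results do not assert that the detailed decisions of two schedules eventually coincide. We also do not know the best constant in (3), or whether the logarithm in Corollary 4 is needed.
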